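# Crossing Modes in Multi-Subspace Diffusion Models: Convergence Radius, Spurious Minima and Escape from Warm Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2026) model data as a union of subspaces, each carrying a mixture of low-rank Gaussians (MoLR-MoG). They show that gradient descent (GD) on the score matching loss converges from some neighborhood of the ground truth, and they leave global convergence open. We determine how large this neighborhood can be. At noise level $\gamma$, with overlap $\epsilon$ between the modes below a constant, GD converges from radius $\min\{1,\gamma/\sqrt\epsilon\}$ up to a logarithmic factor. For $\epsilon\gtrsim\gamma^2$ we construct spurious local minima at distance $O(\gamma/\sqrt\epsilon)$. The construction covers $\epsilon\le\gamma^{2/3}$ for their network and every small $\epsilon$ for the exact mixture score. The basin of attraction can therefore shrink to a point while the overlap tends to zero, although the likelihood stays strongly concave on a ball of constant radius. Outside this basin, GD can destroy an accurate model. For four modes in the plane, a random start that is arbitrarily close to the truth in KL divergence converges, with probability bounded below, to a model at total variation distance arbitrarily close to one.

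## 1 Introduction

Gaussian mixtures are the main nonlinear setting in which the training of diffusion models can be analyzed. For separated spherical mixtures, GD on the denoising objective recovers the means from a warm start (Shah et al., 2023). Image data are far from spherical, so later works use degenerate components. Wang et al. (2024) place a centered Gaussian on each of several subspaces. Yang et al. (2026) place a mixture of low-rank Gaussians with learnable means on each subspace. Their score network has a softmax gate and affine experts. For rank-one modes with small overlap, they give a linear convergence guarantee in an unspecified neighborhood of the truth.

Low-rank modes can cross, which spherical modes cannot do. When two lines cross at noise level $\gamma$, the region where both modes are plausible has mass about $\gamma$, so the modes count as highly separated. In this region, however, the two experts differ by about $1/\gamma$. A wrong gate therefore costs about $1/\gamma$ in squared error, while sliding a whole mode along its line costs only $O(1)$ elsewhere. This imbalance raises two questions.

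*How large is the neighborhood from which GD is guaranteed to converge?*

*If GD starts from an accurate model outside this neighborhood, does it at least return an accurate model?*

### 1.1 Our Contribution

**An Explicit Convergence Radius.** We prove linear convergence from radius $\min\{1,\gamma/\sqrt\epsilon\}/\log^{5/2}(1/\gamma)$, up to a constant, for any number of modes (Theorem 4.3). The overlap only has to be below a constant that does not depend on $\gamma$ or on the size of the means.

**A Matching Lower Bound.** We construct spurious local minima at distance $O(\gamma/\sqrt\epsilon)$ (Theorem 5.1). Two modes suffice for the network of Yang et al., and three suffice for the exact score with learned variances. A constant radius thus requires overlap $O(\gamma^2)$ in the worst case.

**Escape from Warm Starts.** At small noise, $N$ lines through the origin with generic means give at least $2^{N-1}-1$ spurious local minima (Theorem 6.3). Four lines give an example in which GD takes an almost perfect model to an almost disjoint one (Theorem 6.4). The escape persists for the unweighted time-integrated loss under a geometric noise schedule (Corollary 6.5).

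## 2 Related Work

**Optimization Analysis for Gaussian Mixtures.** For separated spherical mixtures, EM converges from nearly half the distance between neighboring means (Segol and Nadler, 2021). The likelihood can have bad local maxima with three components (Jin et al., 2016), and EM with known unequal weights can fail with two (Xu et al., 2018). Those failures concern initializations that misallocate the components. In our escape example, every mode stays on its correct line.

For score matching, Zhang et al. (2025) find stationary points and diverging components when an over-parameterized mixture is fitted to one Gaussian. Tyurin (2026) obtains global guarantees for identity covariances by reversing the Fisher divergence. Luo and Hashemi (2026) relate the fixed-noise loss to EM in mixed linear regression. To our knowledge, no earlier work bounds the convergence radius for low-rank modes from either side.

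**Score Matching at Small Noise.** Scores are nearly blind to the weights of isolated modes (Wenliang and Kanagawa, 2020). We exploit the opposite effect at crossings. On a smooth manifold, Li et al. (2025) show that the support enters the score at a larger scale than the density. Martinez et al. (2026) and Zhao and Ni (2026) study the true score near junctions. We show that crossings add an intermediate scale to the *loss*, and that this scale controls training.

**Borrowed Techniques.** Comparing the score matching Hessian with the Fisher information through a Poincaré inequality is due to Koehler et al. (2023). We apply it mode by mode. Our convergence proof verifies a tangential cone condition (Hanke et al., 1995). We trap minima behind a barrier, as Jin et al. (2016) do, and our analysis of the dynamics is a slow–fast argument in the style of Tikhonov.

## 3 Preliminaries

The forward process gives $x_t\sim\mathcal N(s_tx_0,\gamma_t^2I)$. Dividing by $s_t$ only rescales the loss, so we take $s_t=1$ and write $\gamma\le1/3$ for the noise level. We use the setting of Section 6 of Yang et al. (2026). Each latent subspace $\mathbb R^d$ is trained separately, the noise level is fixed, the modes have rank one, and the weights $\pi_l>0$ are known.

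### 3.1 MoLR-MoG Score Networks

For $\theta=(\mu_l,u_l)_{l=1}^N$, let
$$p_l^\theta=\mathcal N(\mu_l,u_lu_l^\top+\gamma^2I),\qquad p^\theta=\sum_l\pi_lp_l^\theta,\qquad r_l^\theta=\frac{\pi_lp_l^\theta}{p^\theta}.$$
The network combines the gates $r_l^\theta$ with affine experts:
$$s_\theta=\sum_lr_l^\theta e_l^\theta,\qquad e_l^\theta(x)=-\frac1{\gamma^2}\Big(I-\frac{u_lu_l^\top}{B_l}\Big)(x-\mu_l).$$
We treat two versions. In both, all $\mu_l,u_l\in\mathbb R^d$ are trained.

- The **closed-form network** is that of Yang et al. It has $B_l=1+\gamma^2$, and the target has $|u_l^*|=1$.
- The **exact network** has $B_l=|u_l|^2+\gamma^2$, so that $s_\theta=\nabla\log p^\theta$ for every $\theta$. The target has $|u_l^*|\in[1/2,2]$.

We drop the superscript at $\theta=\theta^*$ and write $\|\cdot\|$ for the $L^2(p)$ norm. The loss, the GD iteration and the overlap are
$$\mathcal L(\theta)=\|s_\theta-\nabla\log p\|^2,\qquad\theta_{k+1}=\theta_k-\eta\nabla\mathcal L(\theta_k),\qquad\epsilon_{\rm overlap}=\max_i\sum_{j\ne i}\mathbb E_p[r_ir_j].$$
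The denoising loss differs from $\mathcal L$ by a constant (Vincent, 2011). A local minimum is *spurious* if $\mathcal L>0$ there.

Put $\phi_l=\log(p_l^\theta/p_l)$. The error splits as $s_\theta-\nabla\log p=\mathcal E+\Gamma$, where
$$\mathcal E=\sum_lr_l^\theta(e_l^\theta-e_l),\qquad\Gamma=\sum_{i<j}(r_i^\theta r_j+r_j^\theta r_i)\tanh\Big(\frac{\phi_i-\phi_j}2\Big)(e_i-e_j).\tag{1}$$
Indeed, $\sum_l(r_l^\theta-r_l)e_l=\sum_{i<j}(r_i^\theta r_j-r_j^\theta r_i)(e_i-e_j)$, and $r_i^\theta r_j/(r_j^\theta r_i)=e^{\phi_i-\phi_j}$.

### 3.2 Distance to the Ground Truth

A mode has length about $1$ and width $\gamma$, and we measure errors on these scales. Let $n_l=u_l^*/|u_l^*|$ and write
$$\mu_l=\mu_l^*+a_ln_l+\gamma h_l,\qquad u_l=u_l^*+\omega_ln_l+\gamma w_l,\qquad h_l,w_l\perp n_l.$$
We collect the coordinates as $\Delta=(\alpha,\nu)$, with a soft part $\alpha$ and a stiff part $\nu$.

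- For the closed-form network, $\alpha=a$ and $\nu=(h,w,\tilde\omega)$, where $\tilde\omega=\omega/\gamma$.
- For the exact network, $\alpha=(a,\omega)$ and $\nu=(h,w)$.

Our distance is the Euclidean norm $|\Delta|$. We have $|\theta-\theta^*|^2=|\alpha|^2+\gamma^2|\nu|^2\le|\Delta|^2$. We also have $\mathrm{KL}(p\,\|\,p^\theta)\le C|\Delta|^2$ for $|\Delta|\le1/4$ (Appendix A). Unless stated otherwise, $c,C>0$ depend only on $d$, $N$ and $\min_l\pi_l$.

## 4 Convergence Guarantee With an Explicit Radius

The results of this section hold for both networks.

**Assumption 4.1 (Constant Overlap).** We have $\epsilon_{\rm overlap}\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is a sufficiently small constant depending only on $d$, $N$ and $\min_l\pi_l$.

**Lemma 4.2 (Curvature).** Let $J\Delta$ be the derivative of $s_\theta$ at $\theta^*$ in direction $\Delta$. Under Assumption 4.1, $\|J\Delta\|\ge c|\Delta|$, and hence $\nabla^2\mathcal L(\theta^*)\succeq cI$. Moreover, $\mathrm{KL}(p\,\|\,p^\theta)$ is strongly convex on $\{|\Delta|\le c\}$.

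The overlap threshold in the perturbation argument of Yang et al. carries a factor $\gamma^2$. Lemma 4.2 removes this factor from the curvature. It reappears in the radius.

**Theorem 4.3 (Local Linear Convergence).** Under Assumption 4.1, suppose that $0<\eta\le c\gamma^4$ and
$$|\Delta_0|\le\frac{c}{\log^{5/2}(1/\gamma)}\min\Big\{1,\frac\gamma{\sqrt\epsilon}\Big\}.$$
Then $|\theta_k-\theta^*|^2\le(1-c\eta)^k|\theta_0-\theta^*|^2$ for all $k$.

*Proof Overview.* Up to logarithms, the gates add a term of norm $|\Delta|^2\sqrt\epsilon/\gamma$ to the second-order expansion of $s_\theta$. The linear term has norm at least $c|\Delta|$, so it dominates within the stated radius. Appendix B gives the details.

## 5 Spurious Minima at the Same Radius

We now show that the radius in Theorem 4.3 is optimal up to the logarithm.

**Theorem 5.1 (Lower Bound).** There is an absolute constant $C_*$ with the following property. Let $\gamma,\epsilon\le1/C_*$ and $C_*\gamma/\sqrt\epsilon\le\rho\le1/C_*$. In each case below, some equal-weight target with $\epsilon_{\rm overlap}\le\epsilon$ has a spurious local minimum with $\rho/C_*\le|\Delta|\le C_*\rho$.

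1. The closed-form network with $N=2$ and $d=3$, provided $\epsilon\le\gamma^{2/3}$.
2. The exact network with $N=3$ and $d=2$.

For example, $\epsilon=\gamma^{2/3}$ gives two modes with vanishing overlap and a spurious minimum at distance $O(\gamma^{2/3})$. For the exact network at constant overlap, the distance is $O(\gamma)$. By Lemma 4.2, the likelihood has no spurious critical point at such distances.

*Proof Overview.* By (1), a change of parameters is cheap if the $\phi_l$ agree where the modes overlap. Each mode must keep total mass one, so this agreement is a nonlinear equation. We give it a second solution near the truth. In case 1 we reflect a mean through the point where the lines are closest. In case 2 we tilt the mixture by $e^{-\rho x_1^2/2}$, choosing the target so that the tilt preserves all weights. The second solution has loss $O(\rho^2)$. Crossing between the two solutions forces a gate error of order $\rho^2$, which costs $\epsilon\rho^4/\gamma^2$. Appendix C gives the proof.

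## 6 Small-Noise Landscape and Escape from Warm Starts

We next fix the data distribution and let the noise vanish.

**Assumption 6.1 (Distinct Lines).** The network is the closed-form network. The target does not depend on $\gamma$, and the lines $\mu_l^*+\mathbb Rn_l$ are distinct.

### 6.1 The Limiting Landscape

For a crossing point $q$, let $I_q$ index the lines through $q$. Put $t_l(q)=n_l\cdot(q-\mu_l^*)$ and $\Pi_l=I-n_ln_l^\top$. For $b\in\mathbb R^{I_q}$, define
$$P_q^b(X)=\sum_{l\in I_q}\frac{\pi_l}{(2\pi)^{d/2}}e^{b_l-t_l(q)^2/2-|\Pi_lX|^2/2},\qquad G_q(b)=\int_{\mathbb R^d}P_q^0\,\Big|\nabla\log\frac{P_q^b}{P_q^0}\Big|^2dX.$$
Three functions describe the three scales of the loss:
$$F_0(a,\nu)=\sum_l\pi_l\big(|h_l-a_lw_l|^2+|w_l|^2+4(1+a_l^2)\tilde\omega_l^2\big),$$
$$G(a)=\sum_qG_q\big((a_lt_l(q)-a_l^2/2)_{l\in I_q}\big),\qquad V(a)=\sum_l\frac{\pi_la_l^2}{1+a_l^2}.$$

**Lemma 6.2 (Three Scales).** Under Assumption 6.1, $\epsilon_{\rm overlap}=O(\gamma)$. For fixed $A$ and $M$, the following hold uniformly on $\{|a|\le A,\ |\nu|\le1/4\}$ as $\gamma\to0$.

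1. $\gamma^2\mathcal L=F_0+O(\gamma)$ in $C^2$, as functions of $(a,\nu)$.
2. On $|\nu|\le M\gamma$, we have $\gamma\mathcal L\to G$ together with the first two derivatives in $a$.
3. $\min_\nu\mathcal L(a,\nu)\ge V(a)-o(1)$. If $G(a)=0$, then $\min_\nu\mathcal L(a,\nu)\to V(a)$.

The loss thus gives first priority to the supports, second to the gates at the crossings, and last to the densities along the lines. One consequence is that spurious minima are typical for lines through a common point.

**Theorem 6.3 (Exponentially Many Minima).** Under Assumption 6.1, suppose that $N\ge2$ and $\mu_l^*=m_ln_l$, with $|m_N|<|m_l|$ for all $l<N$. For all sufficiently small $\gamma$, the loss has at least $2^{N-1}-1$ spurious local minima, which represent distinct mixtures.

### 6.2 Gradient Descent Can Destroy an Accurate Model

A spurious minimum close to the truth is still a good model. The next result shows that GD need not stay close.

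**Theorem 6.4 (Escape).** There is an absolute constant $c_*>0$ with the following property. For every $\rho\in(0,1/4]$, there are a constant $c_\rho>0$ and an equal-weight target with $N=4$, $d=2$ and $|\mu_l^*|\le\rho$, satisfying Assumption 6.1, such that the following holds for all sufficiently small $\gamma$ and all $0<\eta\le c_\rho\gamma^4$.

If $\Delta_0$ is uniform on $\{|\Delta|\le\rho\}$, then with probability at least $c_*$, GD converges to a strict spurious local minimum $\theta^\dagger$ with
$$\mathrm{TV}(p,p^{\theta^\dagger})\ge1-\rho,\qquad\text{although}\qquad\mathrm{KL}(p\,\|\,p^{\theta_0})\le C\rho^2.$$

*Proof Overview.* The four lines extend the sides of a tiny square. We place the means so that sliding all of them by the same amount $v$ leaves all four crossing gates unchanged. A small perturbation of the target tilts this valley of $G$. We choose the perturbation by partial fractions, so that beyond a hump near the truth the valley descends to an arbitrarily distant point. Appendix D gives the proof.

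**Corollary 6.5 (Time-Integrated Loss).** Write $\mathcal L_\sigma$ for the loss at noise level $\sigma$, and fix $\sigma_{\max}>0$. Theorem 6.4 also holds for GD on $\int_\gamma^{\sigma_{\max}}\mathcal L_\sigma(\theta)\,d\sigma/\sigma$.

Up to a constant factor, this is the unweighted time integral of the score matching loss for a variance-exploding process with a geometric schedule.

**Remark 6.6 (Known Covariances).** Theorems 5.1(1), 6.3 and 6.4 also hold if $u_l=u_l^*$ is frozen and only the means are trained. The loss is then the ordinary Fisher divergence between two Gaussian mixtures. The proofs are the same, with $\nu=h$ and $V(a)=\sum_l\pi_la_l^2$.

## 7 Conclusion

The local convergence guarantee for MoLR-MoG networks cannot be made global, and its radius cannot be made independent of the noise level. In the ranges of Theorem 5.1, the worst-case radius is $\gamma/\sqrt\epsilon$ up to a logarithmic factor. A region of vanishing probability can dominate the loss and drive GD away from an accurate model.

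**Future work and limitation.** Our results concern the population loss with rank-one modes and fixed weights. We have not optimized $c_*$ or the dependence on $d$ and $N$. For the closed-form network, the sharp radius at overlaps above $\gamma^{2/3}$ remains open. Corollary 6.5 does not cover weightings that suppress small noise, such as the likelihood and noise-prediction weightings. It would be useful to know whether training the mixture weights restores a constant radius.

## References

- M. Hanke, A. Neubauer, O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik*, 1995.
- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. arXiv:1609.00978, 2016.
- F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
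- X. Li, Z. Shen, Y.-P. Hsieh, N. He. When scores learn geometry: rate separations under the manifold hypothesis. arXiv:2509.24912, 2025.
- Z. Luo, A. Hashemi. Connecting score matching, maximum likelihood, and expectation-maximization in mixed linear regression. arXiv:2609.05688, 2026.
- R. Martinez, R. Tang, L. Lin. A deep generative approach to stratified learning. arXiv:2604.10650, 2026.
- N. Segol, B. Nadler. Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM. arXiv:2101.00575, 2021.
- K. Shah, S. Chen, A. Klivans. Learning mixtures of Gaussians using the DDPM objective. *NeurIPS*, 2023.
- A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876, 2026.
- P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.
- P. Wang et al. Diffusion models learn low-dimensional distributions via subspace clustering. arXiv:2409.02426, 2024.
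- L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
- J. Xu, D. Hsu, A. Maleki. Benefits of over-parameterization with EM. arXiv:1810.11344, 2018.
- R. Yang, Y. Li, B. Jiang, C. Chen, S. Li. Multi-subspace multi-modal modeling for diffusion models: estimation, convergence and mixture of experts. arXiv:2601.01475, 2026.
- Y. Zhang et al. Convergence dynamics of over-parameterized score matching for a single Gaussian. arXiv:2511.22069, 2025.
- Z. Zhao, Q. Ni. Recovering weighted tangent geometry from a single-scale score field. arXiv:2608.22334, 2026.

# Appendix

## A Gate and Expert Estimates

Fix $A\ge1$, with $A=1$ in Appendices B and C. Call $\theta$ *admissible* if $|a|\le A$ and $|\omega|,|\nu|\le1/4$. All parameters below are admissible, and constants may depend on $A$.

### A.1 Local Coordinates

Write $x=\mu_l^*+t_ln_l+\gamma y_l$ with $y_l\perp n_l$, and let $z_l=(t_l,y_l)$. Dropping the index $l$, put $\lambda=|u^*|+\omega$, $T=t-a$ and $Y=y-h$.

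**Gates.** Under $p_l^\theta$, the vector $z_l$ is Gaussian with mean $(a,h)$ and covariance $(\lambda,w)(\lambda,w)^\top+\mathrm{diag}(\gamma^2,I)$. The eigenvalues of this matrix lie in $[c,C]$. Hence $\log(\gamma^{d-1}p_l^\theta)$ is a quadratic polynomial in $z_l$ whose coefficients are smooth in $(\Delta,\gamma)$, including at $\gamma=0$. Together with convexity of KL, this gives $\mathrm{KL}(p\,\|\,p^\theta)\le C|\Delta|^2$. For the closed-form network it also gives
$$\phi_l=\frac{a_lt_l-a_l^2/2}{1+\gamma^2}+O\big(|\nu|(1+|z_l|^2)\big).\tag{2}$$
Let $Z=1+\min_l|z_l|^2$. Comparing each mode with the one that attains this minimum, and using Gaussian tails, we obtain
$$r_l^\theta\le\min\{1,e^{CZ-c|z_l|^2}\},\qquad p\le C\gamma^{1-d}e^{-cZ},\qquad\mathbb P_p(Z>s)\le Ce^{-cs}.\tag{3}$$
In particular, $(r_l^\theta)^{1/4}(1+|z_l|)^k\le C_kZ^{k/2}$.

**Experts.** Substituting $x-\mu=Tn+\gamma Y$ and $u=\lambda n+\gamma w$ gives
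$$e^\theta=\frac{\lambda\,w\cdot Y-\gamma^{-2}(B-\lambda^2)T}{B}\,n-\frac1\gamma\Big(Y-\frac{\lambda T+\gamma^2w\cdot Y}{B}\,w\Big).\tag{4}$$
The factor $\gamma^{-2}(B-\lambda^2)$ equals $1+|w|^2$ for the exact network and $1-\tilde\omega^2-2\tilde\omega/\gamma$ for the closed-form network. Thus $e^\theta=-y/\gamma+P+Q/\gamma$, where $P$ and $Q$ are affine in $z$ and smooth in $(\Delta,\gamma)$, and $Q=0$ when $\nu=0$.

**Derivatives.** In Appendices A and B, dots denote derivatives along $\theta^*+\tau(\theta-\theta^*)$, $0\le\tau\le1$. Let $\sigma^2=|u^*|^2+\gamma^2$. At $\tau=0$,
$$f:=\dot\phi=\frac{at}{\sigma^2}+\frac{|u^*|\,\omega\,(t^2-\sigma^2)}{\sigma^4}+h\cdot y+\frac{|u^*|\,t\,w\cdot y}{\sigma^2},\qquad\dot e=\nabla_xf+\kappa\,t\,n.\tag{5}$$
Here $\kappa=0$ for the exact network and $\kappa=2\omega/(\gamma^2\sigma^4)$ for the closed-form network.

Put $[\Delta]=|\alpha|+|\nu|/\gamma$. By (4), the coefficients in $z_l$ of $(\dot e_l)_l$ at $\tau=0$ have norm comparable to $[\Delta]$. Those of $\ddot e_l$ are $O(|\Delta|[\Delta])$ for every $\tau$. Therefore,
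$$\text{for }|\Delta|\le c,\text{ the coefficients of }(e_l^\theta-e_l)_l\text{ have norm between }c[\Delta]\text{ and }C[\Delta].\tag{6}$$
The gates satisfy
$$\dot r_l^\theta=\sum_{j\ne l}r_l^\theta r_j^\theta(\dot\phi_l-\dot\phi_j).\tag{7}$$
By (3), (4) and (7), $s_\theta$ and its first two derivatives in $\Delta$ have norm at most $C/\gamma$. In the original parameters this gives
$$|\nabla\mathcal L|\le C\gamma^{-2}\sqrt{\mathcal L},\qquad\|\nabla^2\mathcal L\|_{\rm op}\le C\gamma^{-4}.\tag{8}$$

### A.2 Cross Terms

A *cross term of degree $k$* is a function bounded in norm by a constant times a sum of boundedly many products
$$r_{l_1}^{\theta_1}\cdots r_{l_m}^{\theta_m}\,(1+|z_{l_1}|+\dots+|z_{l_m}|)^k,$$
where the indices in each product are not all equal. The square of a cross term is a cross term.

**Lemma A.1.** Let $\Xi$ be a cross term of degree $k$, and let $\epsilon_{\rm overlap}\le\epsilon$.

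1. If all gates are taken at $\theta^*$, then $\mathbb E_p|\Xi|\le C\sqrt\epsilon$.
2. If all gates are taken at $|\Delta|\le c/\log(1/\gamma)$, then $\|\Xi\|\le C\sqrt\epsilon\log^{k/2}(1/\gamma)+C\gamma$.
3. We have $p\,|\Xi|\le C\gamma^{1-d}\sum_{i\ne j}e^{-c(|z_i|^2+|z_j|^2)}$. Under Assumption 6.1, $\mathbb E_p|\Xi|=O(\gamma)$, with a constant depending on the target.

*Proof.* By (3), each product is at most $CZ^{k/2}(r_{l_1}^{\theta_1}\cdots r_{l_m}^{\theta_m})^{3/4}$. Part 1 follows by Cauchy–Schwarz.

For part 2, choose $M=C'\log(1/\gamma)$ so that $\|Z^{k/2}\mathbf 1_{Z>M}\|\le C\gamma$. On $\{Z\le M\}$, call $l$ active if $|z_l|^2\le C''M$. For large $C''$, every inactive index has $r_l^\theta\le\gamma^4/N$ for all admissible $\theta$. A product containing such an index is at most $C\gamma$.

Active indices satisfy $|\phi_l|\le C|\Delta|M\le1$. The index with the largest true gate is active, so $p^\theta\ge p/(eN)$. Hence $r_l^\theta\le e^2Nr_l$ for active $l$. A product with only active indices is therefore at most $CM^{k/2}r_ir_j$ for some $i\ne j$, and $\|r_ir_j\|\le\sqrt\epsilon$.

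For part 3, lower the exponent $3/4$ to a small constant and apply (3). The factor $e^{-cZ}$ in $p$ absorbs the growth in $Z$, which gives the pointwise bound. If lines $i$ and $j$ meet at $q$, then $|y_i|+|y_j|\ge c|x-q|/\gamma$, and their term integrates to $O(\gamma)$. If they are disjoint, then $|y_i|+|y_j|\ge c/\gamma$, and the integral is exponentially small. ∎

## B Local Convergence Analysis

### B.1 Proof of Lemma 4.2

Let $g=\sum_lr_lf_l$. We have $\nabla r_l=\sum_jr_lr_j(e_l-e_j)$, so (5) and (7) give
$$J\Delta=\nabla g+\sum_lr_l\kappa_lt_ln_l.$$
Fix $i$. Then
$$\nabla\big(g+\tfrac12\kappa_it_i^2\big)-J\Delta=\sum_{j\ne i}r_j(\kappa_it_in_i-\kappa_jt_jn_j),\qquad g-f_i=\sum_{j\ne i}r_j(f_j-f_i).$$
Since $\pi_ip_i=r_ip$, Lemma A.1(1) bounds the $L^2(p_i)$ norms of these expressions by $C\epsilon^{1/4}|\kappa|$ and $C\epsilon^{1/4}|\Delta|$. The Gaussian Poincaré inequality gives $\mathrm{Var}_{p_i}(\psi)\le5\,\mathbb E_{p_i}|\nabla\psi|^2$. Applying it to $\psi=g+\kappa_it_i^2/2$, we get
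$$\mathrm{Var}_{p_i}\big(f_i+\tfrac12\kappa_it_i^2\big)^{1/2}\le C\|J\Delta\|+C\epsilon^{1/4}(|\Delta|+|\kappa|).$$
The four terms of $f_i$ in (5) are orthogonal, and $\kappa_i\omega_i\ge0$. For the closed-form network we also have $|\tilde\omega_i|\le|\kappa_i|$. The left side is therefore at least $c(|\Delta_i|+|\kappa_i|)$, where $\Delta_i$ denotes the coordinates of mode $i$. Summing over $i$ and taking $\epsilon_0$ small proves $\|J\Delta\|\ge c|\Delta|$. The Hessian of $\mathcal L$ at $\theta^*$ is the quadratic form $2\|J\Delta\|^2$.

For the KL statement, use the coordinates of the exact network, whose balls contain those of the closed-form network. The Hessian at $\theta^*$ is the Fisher information $\|g\|^2$. The bound on $g-f_i$ shows that it is at least $c|\Delta|^2$. By (3) and (7), third derivatives of $\log p^\theta$ in $\Delta$ are at most $CZ^3$. Strong convexity therefore persists on a ball of constant radius. ∎

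### B.2 Proof of Theorem 4.3

Let $\Lambda=1+\gamma^{-1}\sqrt\epsilon\log^{5/2}(1/\gamma)$. At $\tau=0$,
$$\Big|\sum_lr_l\dot e_l\Big|^2=\sum_lr_l|\dot e_l|^2-\sum_{i<j}r_ir_j|\dot e_i-\dot e_j|^2.$$
Lemma A.1(1) thus gives $\|\sum_lr_l\dot e_l\|\ge c[\Delta]$. The remaining part of $J\Delta$ is $\sum_l\dot r_le_l$, which is $|\Delta|/\gamma$ times a cross term of degree 3. Parts 1 and 2 of Lemma A.1 yield
$$[\Delta]\le C\|J\Delta\|+C\min\{\Lambda,\epsilon^{1/4}/\gamma\}\,|\Delta|.\tag{9}$$

Differentiating twice, $\ddot s-\sum_lr_l^\theta\ddot e_l$ is $|\Delta|^2/\gamma$ times a cross term of degree 5. For $|\Delta|\le c/\log(1/\gamma)$, Lemma A.1(2), (9) and Lemma 4.2 give
$$\|\ddot s\|\le C|\Delta|[\Delta]+C\Lambda|\Delta|^2\le C\Lambda|\Delta|\,\|J\Delta\|\qquad(0\le\tau\le1).$$
Set $\rho_1=c\min\{1/\log(1/\gamma),1/\Lambda\}$. On $|\Delta|\le\rho_1$ we then have $\|\ddot s\|\le\frac14\|J\Delta\|$. So $s_\theta-\nabla\log p$ is within $\frac18\|J\Delta\|$ of $J\Delta$, and $\dot s|_{\tau=1}$ is within $\frac14\|J\Delta\|$ of $J\Delta$. Consequently,
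$$\tfrac12\|J\Delta\|^2\le\mathcal L\le2\|J\Delta\|^2\le C|\Delta|^2/\gamma^2,\qquad\langle\nabla\mathcal L,\theta-\theta^*\rangle\ge\|J\Delta\|^2.\tag{10}$$

We show by induction that the iterates satisfy $|\Delta_k|\le\rho_1/2$. By (8) and (10), one step moves $\Delta_k$ by at most $C\eta\gamma^{-4}|\Delta_k|\le|\Delta_k|$. The step thus stays within radius $\rho_1$. By (8), it does not increase the loss. Also,
$$|\theta_{k+1}-\theta^*|^2\le|\theta_k-\theta^*|^2-(2\eta-C\eta^2\gamma^{-4})\|J\Delta_k\|^2\le(1-c\eta)|\theta_k-\theta^*|^2.$$
It follows that $|\alpha_{k+1}|\le|\Delta_0|$. From (9) and (10),
$$|\nu_{k+1}|\le C\gamma\sqrt{\mathcal L(\theta_0)}+C\epsilon^{1/4}|\Delta_{k+1}|\le C|\Delta_0|+\tfrac12|\Delta_{k+1}|.$$
Hence $|\Delta_{k+1}|\le C|\Delta_0|\le\rho_1/2$, which closes the induction. ∎

## C Construction of Spurious Minima

Constants in this appendix are absolute, and $C_*$ is chosen last. Let $\mathcal B=\{|\Delta|\le c_0\}$ for a small constant $c_0$. In each example we give a continuous function $\psi$ on $\mathcal B$ and verify three facts.

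- **(T1)** Some $\theta\in\mathcal B$ has $\psi>0$ and $\mathcal L\le C_0\rho^2$.
- **(T2)** On $\mathcal B$ we have $[\Delta]\le C(\sqrt{\mathcal L}+\gamma^2)$.
- **(T3)** No $\theta\in\mathcal B$ has $\psi=0$ and $\mathcal L\le C_0\rho^2$.

A minimizer of $\mathcal L$ on $\mathcal B\cap\{\psi\ge0\}$ then has $\psi>0$ and $|\Delta|\le C\rho<c_0$, so it is a local minimum. In both examples, $\psi\ge0$ forces $|\Delta|\ge c\rho$. Since $\rho\ge C_*\gamma$, (T2) shows that the loss there is positive. Theorem 5.1 follows.

### C.1 Two Modes and the Closed-Form Network

Put $\ell=\gamma^{2/3}$ and $\sin\vartheta=\gamma^{1/3}$. Define $H\ge1$ by $\ell e^{-H^2/2}=\epsilon/2$. The hypotheses give $\rho\ge C_*\ell$ and $H^2\le C\log(1/\gamma)$. Take
$$u_\pm^*=n_\pm=(\cos\vartheta,\pm\sin\vartheta,0),\qquad\mu_+^*=\rho n_++(0,0,H\gamma),\qquad\mu_-^*=(0,0,-H\gamma),$$
and let $\psi=-a_+-\rho$. In the coordinates $x=(\ell X_1,\gamma X_2,\gamma X_3)$,
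$$p_\pm\,dx=\frac{\ell\,dX}{\sqrt{(2\pi)^3(1+\gamma^2)}}\exp\Big(-\frac{t_\pm^2}{2(1+\gamma^2)}-\frac{(X_2\cos\vartheta\mp X_1)^2+(X_3\mp H)^2}2\Big).$$
Therefore
$$p\,r_+r_-\,dx\le\tfrac14\sqrt{p_+p_-}\,dx\le\frac{\epsilon}{8(2\pi)^{3/2}}\,e^{-(X_1^2+X_2^2\cos^2\vartheta+X_3^2)/2}\,dX.\tag{11}$$
In particular, the overlap is at most $\epsilon$.

**(T1).** Set $a_+=-2\rho$ and all other coordinates to zero. Then $|\mathcal E|\le2\rho$ and $\phi_-=0$. Also $\phi_+=-2\rho\,n_+\cdot x/(1+\gamma^2)$, so $|\phi_+|\le2\rho\ell|X|$. By (1),
$$|\Gamma|\le C|\phi_+|\,e^{|\phi_+|}\,r_+r_-\,(H+|X|)/\gamma.$$
Now (11) gives $\|\Gamma\|^2\le C\rho^2\ell^2\epsilon H^2/\gamma^2$. This is at most $C\rho^2$, because $\epsilon H^2\le C\ell$ and $\ell^3=\gamma^2$.

**(T2).** On the box $\{1\le t_\pm\le2,\ |y_\pm|\le1\}$, the other mode has $|y_\mp|\ge c/\ell$. By (3), the error there is $e_\pm^\theta-e_\pm+O(\gamma^2)$. The density of $z_\pm$ under $p$ is bounded below on this box. Equivalence of norms on affine maps and (6) give (T2).

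**(T3).** Suppose that $a_+=-\rho$ and $\mathcal L\le C_0\rho^2$. By (T2), $|a_-|\le C\rho$ and $|\nu|\le C\gamma\rho$. Consider the box
$$\Omega=\{|X_1|\le1,\ |X_2|\le1,\ |X_3|\le1/H\},$$
which has mass at least $c\epsilon/H$. On $\Omega$ we have $r_\pm\ge c$, $|z_\pm|\le CH$, $t_+=-\rho+O(\ell)$ and $t_-=O(\ell)$. By (2),
$$\phi_+-\phi_-=\frac{\rho^2+a_-^2}{2(1+\gamma^2)}+O(\rho\ell+\gamma\rho H^2)\ge\frac{\rho^2}4.$$
The third coordinate of $e_+-e_-$ is $2H/\gamma$. Thus $|\Gamma|\ge cH\rho^2/\gamma$ on $\Omega$, whereas $|\mathcal E|\le CH\rho$. It follows that
$$\mathcal L\ge c\epsilon\rho^4/\gamma^2\ge cC_*^2\rho^2,$$
which is a contradiction for large $C_*$. ∎

### C.2 Three Modes and the Exact Network

Define $H>0$ by $e^{-H^2/2}=\epsilon$. Let
$$S(\beta)=(1+\beta)e^{\beta/(1+\beta)}=1+2\beta+\beta^2/2+O(\beta^3).$$
Put $v_{\pm1}=1$ and $v_0=(S(\rho)-1)/\rho=2+\rho/2+O(\rho^2)$. For $l\in\{-1,0,1\}$, take
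$$\mu_l^*=(l,2lH\gamma),\qquad u_l^*=\big(\sqrt{v_l-\gamma^2},0\big).$$
Since $\mathbb E_p[r_ir_j]\le\frac16\int\sqrt{p_ip_j}\le\epsilon/6$, the overlap is at most $\epsilon$.

Let $\varphi_l(x_1)$ be the quadratic polynomial obtained from $\phi_l$ by setting $\nu=0$. Write $\varphi_0=\text{const}+bx_1-\beta x_1^2/2$, and let $\psi=\beta-\rho/2$. Gaussian integration gives
$$M_l:=\log\mathbb E_{p_l}e^{bx_1-\beta x_1^2/2}=-\tfrac12\log(1+v_l\beta)+\frac{v_lb^2+2lb-\beta l^2}{2(1+v_l\beta)}.$$
Consequently,
$$M_1-M_{-1}=\frac{2b}{1+\beta},\qquad2M_0-M_1-M_{-1}=\log\frac{S(\beta)}{1+v_0\beta}+O(b^2).\tag{12}$$

**(T1).** At $(b,\beta)=(0,\rho)$, the three numbers $M_l$ coincide. The density proportional to $p\,e^{-\rho x_1^2/2}$ is therefore an equal-weight mixture $p^\theta$ with $|\Delta|\le C\rho$. Its loss is $\rho^2\mathbb E_px_1^2\le3\rho^2$.

**(T2).** Let $D$ be the sum of the coefficient norms of $\varphi_1-\varphi_0$ and $\varphi_{-1}-\varphi_0$. We use three core boxes $\{|x_1|\le1,\ |y_l|\le1\}$ and two interface boxes $\{|x_1|\le1,\ |x_2/\gamma\mp H|\le1/H\}$. On all five, every $j$ satisfies
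$$|z_j|\le CH,\qquad|\phi_j|\le Cc_0H^2,\qquad\phi_j=\varphi_j+O(H^2|\nu|).$$

On a core box, the other two true gates are at most $Ce^{-2H^2+2H}$. On an interface box, the true gate of the far mode is at most $Ce^{-4H^2}$. For small $c_0$ and large $H$, these gates and their learned versions are all at most $\epsilon^3$. The terms of (1) that involve such a mode sum to $O(\epsilon^2(D/\gamma+[\Delta]))$. The core boxes and (6) then give
$$[\Delta]\le C\sqrt{\mathcal L}+C\epsilon^2D/\gamma.$$

Each interface box has mass comparable to $\epsilon/H$, and $p$ varies on it by a bounded factor. There the pair $(0,\pm1)$ has gate factor at least $c$ in (1), and $|e_0-e_{\pm1}|\ge2H/\gamma$. Hence
$$|\mathcal E+\Gamma|\ge\frac{cH}\gamma|\varphi_{\pm1}(x_1)-\varphi_0(x_1)|-CH^3[\Delta]-C\epsilon^2D/\gamma.$$
Taking root mean squares over the two boxes gives $D/\gamma\le C\sqrt{\mathcal L/\epsilon}+CH^2[\Delta]$. Since $H^2\sqrt\epsilon\le C$ and $\epsilon$ is small, the core and interface estimates combine to
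$$[\Delta]\le C\sqrt{\mathcal L},\qquad D\le C\gamma\sqrt{\mathcal L/\epsilon}.\tag{13}$$

**(T3).** Suppose that $\beta=\rho/2$. Since $\mathbb E_{p_l}e^{\varphi_l}=1$ for each $l$, we have $|M_{\pm1}-M_0|\le CD$. The first identity in (12) gives $|b|\le CD$. The logarithm in the second identity equals $-\rho^2/8+O(\rho^3)$. Hence $D\ge c\rho^2$. By (13), $\mathcal L\ge c\epsilon\rho^4/\gamma^2>C_0\rho^2$ for large $C_*$. ∎

## D Small-Noise Analysis

Constants may now depend on the fixed target and on $A$ and $M$.

We first record the properties of $G_q$. Its integrand and all parameter derivatives of the integrand have Gaussian decay in $X$, so $G_q$ is smooth in $b$ and in the $t_l(q)$. It is unchanged when a constant is added to $b$. As $X\to\infty$ along $n_l$, the ratio $P_q^b/P_q^0$ tends to $e^{b_l}$. Hence $G_q(b)=0$ exactly when all $b_l$ agree.

The Hessian of $G_q$ at $0$ is the form $2\int P_q^0|\nabla g_b|^2$, where $g_b=\partial_\tau\log P_q^{\tau b}|_{\tau=0}$. Since $g_b\to b_l$ along $n_l$, this Hessian is positive definite modulo constant vectors.

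### D.1 Proof of Lemma 6.2

The overlap bound follows from Lemma A.1(3).

**Part 1.** Let $R_l=\gamma(e_l^\theta-e_l)$. We have
$$\gamma\Gamma=\sum_{i\ne j}r_i^\theta r_j\,\gamma(e_i-e_j),\qquad|\gamma\mathcal E|^2-\sum_kr_k|R_k|^2=\sum_{i,j,k}r_i^\theta r_j^\theta r_k\,(R_i\cdot R_j-|R_k|^2).$$
The terms with $i=j=k$ vanish. By (7), both expressions and their first two derivatives in $\Delta$ are cross terms, and the same holds for $\gamma\mathcal E\cdot\gamma\Gamma$. Lemma A.1(3) gives
$$\gamma^2\mathcal L=\sum_l\pi_l\mathbb E_{p_l}|R_l|^2+O(\gamma)\quad\text{in }C^2.$$
By (4), $R_l$ is smooth in $(\Delta,\gamma)$ and equals $h_l+(t_l-a_l)(w_l+2\tilde\omega_ln_l)$ at $\gamma=0$. Taking expectations gives $F_0$.

**Part 2.** If $|\nu|\le M\gamma$, then $e_l^\theta-e_l$ and its derivatives in $a$ have bounded coefficients. By Lemma A.1(3), $\|\mathcal E\|^2$ and $\langle\mathcal E,\Gamma\rangle$ are $O(1)$, together with their first two derivatives in $a$.

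It remains to treat $\gamma\|\Gamma\|^2$. Outside small fixed balls around the crossings, its integral is exponentially small. Near $q$, substitute $x=q+\gamma X$. For $l\in I_q$,
$$\gamma e_l\to-\Pi_lX,\qquad\phi_l\to a_lt_l(q)-a_l^2/2,\qquad\gamma^{d-1}p\to P_q^0.$$
The gates of the other lines vanish faster than any power of $\gamma$. Lemma A.1(3) bounds the rescaled integrand and its derivatives in $a$ by $Ce^{-c|X|^2}$. Dominated convergence gives $G$.

**Part 3.** By part 1, the minimizer in $\nu$ is $O(\gamma)$. So let $\nu=\gamma\xi$ with $\xi$ bounded. By (4) and the identity used in part 1, $\|\mathcal E\|^2$ converges uniformly to
$$W(a,\xi)=\sum_l\pi_l\,\mathbb E_{t\sim\mathcal N(0,1)}\big|a_ln_l+\xi_l^h+(t-a_l)(\xi_l^w+2\xi_l^{\tilde\omega}n_l)\big|^2.$$
Minimizing this quadratic in $\xi$ gives $V(a)$.

Outside the balls of radius $\sqrt\gamma$ around the crossings, $\Gamma$ has vanishing norm by Lemma A.1(3). Inside them, $\mathcal E$ has vanishing norm, because it is bounded in $L^4(p)$ and the balls have vanishing mass. Thus $\mathcal L\ge W-o(1)$.

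Suppose now that $G(a)=0$. For lines that meet, (2) gives $|\phi_i-\phi_j|\le C\gamma(1+|z_i|+|z_j|)^2$. For disjoint lines, $1/\gamma\le C(|z_i|+|z_j|)$. By (1), $\Gamma$ itself is then a cross term. Hence $\|\Gamma\|^2=O(\gamma)$ and $\mathcal L\to W$. ∎

### D.2 Proof of Theorem 6.3

The only crossing is the origin, where $t_l=-m_l$. Thus $G(a)=0$ exactly when $(m_l+a_l)^2-m_l^2$ does not depend on $l$. On this set,
$$(m_l+a_l)^2\ge m_l^2-m_N^2>0\qquad(l<N).\tag{14}$$
Also, if $|a|\to\infty$ on this set, then every $|a_l|\to\infty$, and $V(a)$ tends to its unattained supremum.

For $\sigma\in\{\pm1\}^{N-1}$, let $a_l^\sigma=(\sigma_l-1)m_l$ for $l<N$ and $a_N^\sigma=0$. Then $G(a^\sigma)=0$. Choose $A$ so that every zero of $G$ with $|a|\ge A$ has $V(a)>\max_\sigma V(a^\sigma)$. Minimize $\mathcal L$ over the compact set
$$\{|a|\le A,\quad|\nu|\le1/4,\quad\sigma_lm_l(m_l+a_l)\ge0\text{ for all }l<N\}.$$

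By Lemma 6.2, a minimizer has $\nu=O(\gamma)$ and loss at most $V(a^\sigma)+o(1)$. Every limit point $a$ of these minimizers therefore satisfies $G(a)=0$ and $V(a)\le V(a^\sigma)$. By (14) and the choice of $A$, all constraints are strict for small $\gamma$. So each $\sigma$ gives a local minimum.

If $\sigma\ne\mathbf 1$, the limit points are nonzero, and the loss is positive by Lemma 6.2(3). Different sign vectors put the mean of some line on opposite sides of the origin, so the mixtures are distinct. ∎

### D.3 Gradient Descent Follows the Limiting Flow

**Lemma D.1.** Let $a^\dagger$ be a critical point of $G$ with $\nabla^2G(a^\dagger)\succ0$. Let $\mathcal K$ be a compact set of points whose trajectories under $\dot a=-\nabla G(a)$ converge to $a^\dagger$. For small $\gamma$ and $0<\eta\le c\gamma^4$, GD from any $a_0\in\mathcal K$ and $|\nu_0|\le1/4$ converges to a strict local minimum of $\mathcal L$ with $a=a^\dagger+o(1)$ and $\nu=O(\gamma)$.

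*Proof.* Choose a closed ball $U$ around $a^\dagger$ on which $G$ is strongly convex. By compactness, all trajectories from $\mathcal K$ lie in the concentric ball of half the radius after a common finite time. Choose $A$ so that these trajectories and $U$ lie in $\{|a|\le A-1\}$.

With $\eta'=\eta/\gamma^4$, GD reads
$$a_{k+1}=a_k-\frac\eta\gamma\nabla_a(\gamma\mathcal L),\qquad\nu_{k+1}=\nu_k-\eta'\nabla_\nu(\gamma^2\mathcal L).$$
The function $F_0$ is a positive definite quadratic form in $\nu$, uniformly for $|a|\le A$. While $|a_k|\le A$, Lemma 6.2(1) gives
$$|\nu_{k+1}|\le(1-c\eta')|\nu_k|+C\eta'\gamma.$$
Thus $|\nu_k|\le1/4$ throughout, and $|\nu_k|\le M\gamma$ after $O(\log(1/\gamma)/\eta')$ steps, for a constant $M$. During those steps $|\nabla_a\mathcal L|\le C\gamma^{-2}$, so $a$ moves by only $O(\gamma^2\log(1/\gamma))$.

From then on, Lemma 6.2(2) shows that $a_k$ is an Euler scheme for $-\nabla G+o(1)$ with vanishing step $\eta/\gamma$. By Grönwall's inequality, it stays in $\{|a|\le A\}$ and enters $U$. Inside $U$,
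$$|a_{k+1}-a^\dagger|\le(1-c\eta/\gamma)|a_k-a^\dagger|+o(1)\,\eta/\gamma.$$
So the iterates remain in $U$ and eventually lie within $o(1)$ of $a^\dagger$.

On $U\times\{|\nu|\le M\gamma\}$, the Hessian of $\gamma^2\mathcal L$ has $aa$-block at least $c\gamma I$, mixed block $O(\gamma)$, and $\nu\nu$-block at least $cI$. It is positive definite for small $\gamma$, so this convex set contains at most one critical point. The descent lemma gives $\nabla\mathcal L(\theta_k)\to0$. The iterates therefore converge to that critical point, which is a strict local minimum. ∎

### D.4 Proof of Theorem 6.4

**The target.** Let $\delta=\rho/11$, and let $R\ge1$ be large. Take the lines
$$\{x_2=0\},\qquad\{x_1=0\},\qquad\{x_2=-\delta\},\qquad\{x_1=-\delta\},$$
indexed cyclically by $k=1,\dots,4$. Let $u_k^*=n_k$ be the positive coordinate direction along line $k$. Lines $k$ and $k+1$ meet at a point with $x_1+x_2=\delta-d_k$, where $(d_1,\dots,d_4)=(\delta,2\delta,3\delta,2\delta)$. There are no other crossings.

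Choose $m_1,\dots,m_4$ with $m_4=m_1$ and
$$\sum_{k=1}^4\frac{m_k-m_{k+1}}{v+d_k}=\frac{R-v}{(v+\delta)(v+2\delta)(v+3\delta)}.\tag{15}$$
This is possible because the three residues of the right side sum to zero. Let $\mu_k^*$ be the point of line $k$ with $x_1+x_2=\delta+\zeta m_k$. The number $\zeta>0$ is small and is chosen after $\delta$ and $R$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\zeta\to0$ and may depend on $\delta$ and $R$.

At crossing $k$ we have $t_l=-d_k-\zeta m_l$ for $l=k,k+1$. Hence $G=\sum_k\Psi_k(F_k)$, where
$$F_k=(a_k-a_{k+1})\Big(d_k+\frac{a_k+a_{k+1}}2\Big)+\zeta(m_ka_k-m_{k+1}a_{k+1}).$$
Here $\Psi_k(0)=\Psi_k'(0)=0$ and $\Psi_k''(0)>0$. The functions $\Psi_k$ belong to one smooth family, indexed by the two values $t_l\in[-1,1]$. So $\Psi_k'(F)/F$ lies between two absolute positive constants whenever $|F|$ is below an absolute constant.

We follow the flow $\dot a=-\nabla G$ from $\mathcal K=\{|a-5\delta\mathbf 1|\le c_0\delta\}$, where $c_0\le1/2$ is a small absolute constant. Write $a=v\mathbf 1+a^\perp$ with $a^\perp\perp\mathbf 1$.

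**Step 1: reaching the valley.** Suppose that $3\delta\le v\le7\delta$ and $|a^\perp|\le c_0\delta$. Put $D_k=a_k-a_{k+1}$. Then
$$\begin{aligned}F_k&=D_k\big(d_k+v+\tfrac12(a_k^\perp+a_{k+1}^\perp)\big)+O(\zeta),\\ a^\perp\cdot\nabla F_k&=D_k\big(d_k+v+a_k^\perp+a_{k+1}^\perp\big)+O(\zeta|a^\perp|),\\ \mathbf 1\cdot\nabla F_k&=D_k+O(\zeta).\end{aligned}$$
Both brackets lie in $[3\delta,11\delta]$, and $\sum_kD_k^2\ge2|a^\perp|^2$. With absolute constants $c$ and $C$, we obtain
$$\frac d{ds}|a^\perp|\le-c\delta^2|a^\perp|+O(\zeta),\qquad|\dot v|\le C\delta|a^\perp|^2+O(\zeta^2).$$
After time $O(\log(1/\zeta))$ we have $|a^\perp|=O(\zeta)$. Meanwhile $v$ moves by at most $Cc_0^2\delta+o(1)\le\delta/2$. So the assumed bounds hold throughout, and this step ends with $v\in[4\delta,6\delta]$.

**Step 2: the shape of the valley.** Put $a^\perp=\zeta\chi$ and $\mathcal G_\zeta(v,\chi)=\zeta^{-2}G(a)$. Each $F_k/\zeta$ is a polynomial in $(v,\chi,\zeta)$. Thus $\mathcal G_\zeta$ extends smoothly to $\zeta=0$, with
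$$\mathcal G_0=\sum_k\beta_kE_k^2,\qquad E_k=(\chi_k-\chi_{k+1})(v+d_k)+v(m_k-m_{k+1}),$$
for some constants $\beta_k>0$. For $v\in[3\delta,R+1]$, this function is uniformly strongly convex in $\chi$. Let $\chi^*(v)$ be its minimizer and $\Phi(v)$ its minimum.

As $\chi$ varies, the only constraint on $(E_k)$ is
$$\sum_k\frac{E_k}{v+d_k}=v\sum_k\frac{m_k-m_{k+1}}{v+d_k}.$$
Cauchy–Schwarz and (15) give
$$\Phi(v)=\frac{v^2(R-v)^2}{\prod_{j=1}^3(v+j\delta)^2\;\sum_k\beta_k^{-1}(v+d_k)^{-2}}.$$
The last sum contributes a weighted average of the numbers $1/(v+d_k)$ to $\frac12(\log\Phi)'$. This average is at most $1/(v+\delta)$. For $3\delta\le v<R$ we therefore have
$$\tfrac12(\log\Phi)'(v)\le\frac1v-\frac1{v+2\delta}-\frac1{v+3\delta}<\frac1v-\frac2{v+3\delta}\le0.$$
So $\Phi'<0$ on $[3\delta,R)$. Also $\Phi'(R)=0$ and $\Phi''(R)>0$.

**Step 3: descending the valley.** In these coordinates the flow is
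$$\dot\chi=-\nabla_\chi\mathcal G_\zeta,\qquad\dot v=-\tfrac14\zeta^2\,\partial_v\mathcal G_\zeta.$$
Step 1 ends with $\chi=O(1)$. While $v\in[3\delta,R+1]$, strong convexity gives
$$\frac d{ds}|\chi-\chi^*(v)|\le-c'|\chi-\chi^*(v)|+O(\zeta),$$
where $c'>0$ does not depend on $\zeta$. After a further time $O(\log(1/\zeta))$, during which $v$ moves by $o(1)$, we have
$$\chi=\chi^*(v)+O(\zeta),\qquad\dot v=-\tfrac14\zeta^2\big(\Phi'(v)+O(\zeta)\big).$$
By Step 2, the trajectory enters and remains in any prescribed neighborhood of $(R,\chi^*(R))$, once $\zeta$ is small enough.

At that point the Hessian of $\mathcal G_0$ is positive definite, because its Schur complement is $\Phi''(R)$. So $\mathcal G_\zeta$ is strongly convex on a fixed ball around it. All trajectories from $\mathcal K$ therefore converge to the same nondegenerate minimum $a^\dagger=R\mathbf 1+o(1)$ of $G$.

**Step 4: conclusion.** Fix such a $\zeta$, small enough that also $|\mu_k^*|\le3\delta$. Apply Lemma D.1. It covers the ball of radius $c_0\delta$ around $\Delta=(5\delta\mathbf 1,0)$. This ball occupies a fraction $c_*=(c_0/11)^{16}$ of $\{|\Delta|\le\rho\}\subset\mathbb R^{16}$. The limit $\theta^\dagger$ has positive loss by Lemma 6.2(3).

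Under each mode of $p$, the variable $x_1+x_2$ has mean within $1$ of $0$ and variance at most $2$. Under each mode of $p^{\theta^\dagger}$, it has mean within $1$ of $R$ and variance at most $2$. If $R$ was chosen large enough in terms of $\rho$, the event $\{x_1+x_2>R/2\}$ shows that $\mathrm{TV}(p,p^{\theta^\dagger})\ge1-\rho$. ∎

### D.5 Proof of Corollary 6.5

Let $\bar{\mathcal L}$ be the integrated loss, and use the coordinates $(a,\nu)$ of level $\gamma$. At level $\sigma\ge\gamma$, the stiff coordinate is $\gamma\nu/\sigma$. Levels bounded away from zero contribute a function that is bounded in $C^2$. Since $F_0$ is quadratic in $\nu$, integrating Lemma 6.2(1) gives
$$\gamma^2\bar{\mathcal L}=\int_\gamma^{\sigma_{\max}}\Big(\frac{\gamma^4}{\sigma^4}F_0+O\Big(\frac{\gamma^2}\sigma\Big)\Big)\frac{d\sigma}\sigma=\tfrac14F_0+O(\gamma)\quad\text{in }C^2.$$

If $|\nu|\le M\gamma$, then $|\gamma\nu/\sigma|\le M\sigma$. Moreover, $\gamma\bar{\mathcal L}$ is the integral of $\sigma\mathcal L_\sigma$ against the measure $\gamma\sigma^{-2}d\sigma$ on $[\gamma,\sigma_{\max}]$. This measure has mass tending to one and concentrates at $0$. Lemma 6.2(2) thus gives $\gamma\bar{\mathcal L}\to G$, with two derivatives in $a$.

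The proof of Lemma D.1 uses only these two expansions, so it applies to $\bar{\mathcal L}$. The limit point has $\bar{\mathcal L}>0$ by Lemma 6.2(3) at the levels $\sigma\in[\gamma,2\gamma]$. The rest of Appendix D.4 is unchanged. ∎
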